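# A logarithmic threshold for greedy summarization of random event sequences

Claude

*Autonomous unpublished manuscript*

Kiernan and Terzi summarize an event sequence by cutting its timeline into segments and grouping the event types inside each segment, so as to minimize a description length. Their exact algorithm is quadratic. For long sequences they use a greedy algorithm, without a guarantee, that starts from single timestamps and merges adjacent segments.

We analyze this algorithm, with optimal grouping inside segments, in the random model behind their encoding: $n$ timestamps, $m$ event types, independent events, and rates that are constant on each of $k$ intervals. Its behavior changes when $m$ is of order $\ln n$. If the rates are bounded away from 0 and 1 and $m$ is at most a small multiple of $\ln n$, then with high probability the greedy summary exceeds the optimal length by at most $k(\ln n/m)^{O(m)}$. The loss per interval is thus polylogarithmic for fixed $m$, and $n^{o(1)}$ for $m=o(\ln n)$. If $m$ is at least a large multiple of $\ln n$ and the rates lie in $[0.495,0.505]$, then with high probability the algorithm returns a single segment. It can then lose $\Omega(nm)$ bits on a sequence with one change.

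Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*Data mining*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, minimum description length, bottom-up segmentation

## 1. INTRODUCTION

A summary of a log should tell an analyst when the behavior of a system changed and which event types behaved alike in between. Kiernan and Terzi [2009] turned this task into a Minimum Description Length (MDL) problem. On one of their logs the optimal summary took about ten hours to compute, while greedy merging reached the same reported compression in 91 seconds. Whether the greedy summary can be trusted in general was left open.

A satisfactory answer should have the following properties.

**Unmodified algorithm:** It should apply to the rule that always performs the cheapest merge, with no balancing or post-processing.

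**Additive error:** The description length of a noisy sequence is of order $nm$. A guarantee relative to that total allows an algorithm to overlook every change of small amplitude, however long it lasts.

**No separation assumptions:** Changes may be weak, strong or close together.

**Many event types:** The dependence on $m$ should be explicit, since handling many types is the purpose of the model.

We give such an answer for independent events with piecewise constant rates. It has two parts.

—With rates bounded away from 0 and 1 and $m=o(\ln n)$, the greedy summary is, with high probability, within $n^{o(1)}$ bits per true segment of the optimum (Theorem 1).

—With $m$ above a constant multiple of $\ln n$ and rates near $1/2$, one segment absorbs the whole timeline with high probability (Theorem 2). This remains true if a small constant fraction of the types jump between rates $0.1$ and $0.9$.

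**Example 1.** *Let $n$ be even. Every type has rate $0.495$ in the first half of the timeline and rate $0.505$ in the second. With $\sqrt{\ln n}$ types, the greedy algorithm places a boundary within $n^{o(1)}$ timestamps of the change. With $\ln^2 n$ types, the data hold far more evidence of the change, yet the algorithm places no boundary at all. Both statements hold with probability tending to 1.*

### 1.1 Problem Statement and Approach

We ask by how much the greedy description length exceeds the optimal one. The danger is that a segment crosses a change and then absorbs a long stretch of the timeline in small pieces, each too short to reveal the mismatch.

With few types, the noise prevents this. When the cheapest merge costs $\tau$, surviving boundaries are typically about $e^{\tau}$ timestamps apart. Runs of silence that cost more than $\tau+1$ to absorb occur at about the same spacing. Because the two exponents agree, a growing segment absorbs only a few pieces before it must wait for the rest of the timeline.

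With many types, merge costs concentrate around their means and such obstacles disappear. The means are not monotone in the segment lengths: extending a long segment is cheaper than forming the first segment of length three. The first long segment therefore never stops growing.

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorems, which are proved in Sections 5 and 6. Section 7 gives two extensions, and Section 8 lists what remains open.

## 2. RELATED WORK

The model, the encoding and the algorithm are those of [Kiernan and Terzi 2009]. For later work on MDL summaries see the survey [Galbrun 2022]. Fast approximation schemes exist for related segmentation costs [Ferragina et al. 2011; Tatti 2019]. They use different algorithms, and their error is relative to the total cost.

Bottom-up merging is a standard method for time series [Keogh et al. 2001], and the review [Truong et al. 2020] notes its lack of a convergence theory. The statistical guarantees that we know concern modified algorithms that perform many merges per round [Acharya et al. 2016; Fryzlewicz 2018]. The closest recent result is [Maeng et al. 2026], which proves consistency of such a method in high dimension; see also [Park et al. 2026]. The idea that a shallow merge tree yields a small error comes from this line of work, in particular from [Fryzlewicz 2018]. There the tree is shallow by design. Here the tree is chosen by the data, and controlling it is the main task.

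Großwendt et al. [2019] analyze the agglomerative method of Ward [1963] for $k$-means. They prove a constant approximation ratio on the line and an exponential lower bound in the dimension. Their clusters are not constrained to be intervals of time, and their bad instances are constructed point sets. Our bad instances are typical samples from the intended model.

We also borrow several standard arguments. Lemma 1 follows [Barron and Cover 1991]. Lemma 2 is a peeling argument of the kind used in [Garivier and Cappé 2011]. The effect behind Theorem 2 is the classical small-sample bias of likelihood-ratio statistics [Williams 1976].

## 3. PRELIMINARIES

An event sequence $\mathbf S$ is an $m\times n$ binary array, with a row for each event type $E$ and a column for each timestamp. Logarithms are natural; another base only rescales all costs. For an interval $I$, let $x_I\in[0,1]^m$ be the average of its columns. Intervals named $A,A',B$ have lengths $a,a',b$.

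For $y,z\in[0,1]^m$, let $H(y)$ be the sum of the binary entropies of the coordinates of $y$. Let $\mathrm{KL}(y\|z)=\sum_E \mathrm{kl}(y_E\|z_E)$ be the sum of the binary relative entropies. With the Euclidean norm,

$$2\|y-z\|^2\le \mathrm{KL}(y\|z)\le\sum_E\frac{(y_E-z_E)^2}{z_E(1-z_E)}. \tag{1}$$

For a partition $\pi$ of the types into groups, $y^\pi$ is obtained by averaging $y$ within each group. If $\theta$ is constant on the groups, then

$$\mathrm{KL}(y\|\theta)=\mathrm{KL}(y\|y^\pi)+\mathrm{KL}(y^\pi\|\theta),\qquad \mathrm{KL}(y^\pi\|z^\pi)\le \mathrm{KL}(y\|z). \tag{2}$$

The identity follows by expanding both sides, and the inequality by convexity.

**The encoding.** A *summary* $M$ partitions $[1,n]$ into segments and gives each segment a grouping, with one rate per group. Describing the data in $I$ with rate vector $\theta$ costs

$$\mathrm{Ld}_\theta(I)=|I|\big(H(x_I)+\mathrm{KL}(x_I\|\theta)\big),$$

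which is the negative log-likelihood. A segment with $\ell$ groups has *model cost* $\ln n+m\ln m+\ell\ln(nm)$. The total length $\mathrm{Tl}(M)$ is the sum of all data and model costs, and $\mathrm{Tl}^*$ is its minimum.

Put $\gamma=\ln(nm)$ and $\lambda=\gamma+m\ln m+\ln n$. Let $\ell(\theta)$ be the number of distinct coordinates of $\theta$. With its best grouping, a segment $I$ costs $\lambda+d(I)$, where

$$d(I)=\min_\theta\big\{\gamma(\ell(\theta)-1)+\mathrm{Ld}_\theta(I)\big\}.$$

Fix a minimizer $\theta_I$ as a function of the data in $I$, and let $\pi_I$ be its grouping. By (2), $\theta_I=x_I^{\pi_I}$. Trying $\theta=x_I$ gives

$$0\le |I|\,\mathrm{KL}(x_I\|\theta_I)\le d(I)-|I|H(x_I)\le\gamma\min\{m,|I|\}. \tag{3}$$

**The algorithm.** The *height* of two adjacent intervals is

$$h(A,B)=d(A\cup B)-d(A)-d(B).$$

`Greedy` starts with $n$ segments of length one. While some adjacent pair has height below $\lambda$, it merges a pair of least height. This is the algorithm `Greedy-DP` of [Kiernan and Terzi 2009]. Our results hold for every way of breaking ties.

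For $U=A\cup B$ and any $\theta$ that is constant on the groups of $\pi_A$,

$$\mathrm{Ld}_{\theta_U}(B)-d(B)\ \le\ h(A,B)\ \le\ a\,\mathrm{KL}(\theta_A\|\theta)+b\,\mathrm{KL}(x_B\|\theta). \tag{4}$$

For the lower bound, try $\theta_U$ in the definition of $d(A)$. For the upper bound, try $\theta$ in the definition of $d(U)$ and use (2) and (3).

**Probabilistic tools.** We use three published inequalities.

—A sum of $j$ independent variables with values in $[0,R]$ deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/(jR^2)}$ [Hoeffding 1963].

—A nonnegative martingale of mean 1 ever reaches $y$ with probability at most $1/y$ [Ville 1939].

—Events that depend on finitely many independent bits *occur disjointly* if they are forced by the values of pairwise disjoint sets of bits. The probability of this is at most the product of their probabilities [Reimer 2000].

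## 4. THE THRESHOLD

### 4.1 The Generative Model

A *source* sets each entry $\mathbf S(E,t)$ to 1 independently, with probability $p_{t,E}\in(0,1)$. It has $k$ *regimes* if $[1,n]$ splits into $k$ intervals on each of which the vector $p_t$ is constant. Let $P(\mathbf S)$ be the probability of $\mathbf S$. If a summary $M$ assigns the rate vector $\theta_t$ to timestamp $t$, its error is

$$\mathrm{err}(M)=\sum_{t=1}^n\|\theta_t-p_t\|^2.$$

### 4.2 Main Results

**Theorem 1.** *For every $\eta\in(0,1/2]$ there are constants $c_0,C>0$ with the following property. Let $m\le c_0\ln n$, and let the source have $k$ regimes and all rates in $[\eta,1-\eta]$. Put*

$$\Gamma=\left(\frac{\ln n}{m}\right)^{Cm}.$$

*With probability at least $1-1/n$, the output $M$ of* `Greedy` *has at most $k\Gamma$ segments and satisfies*

$$\mathrm{Tl}(M)\le \mathrm{Tl}^*+k\Gamma,\qquad \mathrm{err}(M)\le k\Gamma .$$

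**Theorem 2.** *There are absolute constants $C_0,\delta>0$ with the following property. Let $n\ge2$ and $m\ge C_0\ln n$. Let all rates lie in $[0.1,0.9]$, and suppose that all but at most $\delta m$ types have rates in $[0.495,0.505]$ at all times. With probability at least $1-1/n$,* `Greedy` *outputs a single segment.*

**Corollary 1.** *Consider the source of Example 1 with $m\le n$ types. The following hold with probability tending to 1 as $n\to\infty$.*

*(a) If $m=o(\ln n)$, the output of* `Greedy` *has length $\mathrm{Tl}^*+n^{o(1)}$ at most, and has a boundary within $n^{o(1)}$ timestamps of the change.*

*(b) If $m\ge C_0\ln n$, the output has one segment and length $\mathrm{Tl}^*+\Omega(nm)$.*

### 4.3 Description Length and Estimation Error

Let $\mathrm{mc}(M)$ be the total model cost of $M$. Call $M$ *admissible* if the rate of each group $X$ in each segment $I$ is a multiple of $1/(|X||I|)$. Optimal and greedy summaries are admissible.

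**Lemma 1.** *Let $n\ge8$. For any source, with probability at least $1-2n^{-2}$, every admissible $M$ satisfies*

$$\mathrm{Tl}(M)\ge-\ln P(\mathbf S)-2\ln n,$$

$$\mathrm{err}(M)\le \mathrm{Tl}(M)+\ln P(\mathbf S)+\mathrm{mc}(M)+4\ln n.$$

*Proof.* A segment has at most $m^m$ groupings, and each group has at most $nm+1$ admissible rates. Since $(1+1/(nm))^m\le e^{1/n}$,

$$\sum_M e^{-\mathrm{mc}(M)}\le\sum_{j=1}^n\binom{n-1}{j-1}n^{-j}e^{j/n}\le \frac{e^2}{n}\le1.$$

Let $P_M$ be the distribution defined by $M$. For scalars, $\sqrt{p\theta}+\sqrt{(1-p)(1-\theta)}\le e^{-(p-\theta)^2/2}$. Hence both

$$\sum_M e^{-\mathrm{mc}(M)}\frac{P_M(\mathbf S)}{P(\mathbf S)}\quad\text{and}\quad\sum_M e^{-\mathrm{mc}(M)+\mathrm{err}(M)/2}\sqrt{\frac{P_M(\mathbf S)}{P(\mathbf S)}}$$

have mean at most 1. By Markov's inequality, with the stated probability every term of both sums is at most $n^2$. Take logarithms. □

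*Proof of Corollary 1.* In case (a), $\Gamma=n^{C\alpha\ln(1/\alpha)}$ with $\alpha=m/\ln n\to0$. A summary that is constant on the $D$ timestamps before the change and the $D$ timestamps after it has error at least $2Dm(0.005)^2$. Both claims now follow from Theorem 1.

In case (b), Theorem 2 gives one segment, so $\mathrm{err}(M)\ge nm(0.005)^2$ and $\mathrm{mc}(M)=O(m\ln n)$. The true segmentation shows that $\mathrm{Tl}^*\le-\ln P(\mathbf S)+O(m\ln n)$. Apply the second bound of Lemma 1. □

## 5. FEW EVENT TYPES

Call an interval a *node* if it is a segment at some point in the run of `Greedy`. The *pieces* of a regime $J$ are the maximal nodes contained in $J$. They partition $J$. Put

$$L=\ln n,\qquad \Phi=m\ln(L/m),\qquad \rho=L^{16}.$$

Theorem 1 will follow from the next statement.

**Proposition 1.** *Under the assumptions of Theorem 1, each regime has at most $e^{O(\Phi)}$ pieces, with probability $1-O(n^{-10})$.*

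All constants in this section depend only on $\eta$. Unnumbered constants $c,C$ may change from line to line. We choose $c_0$ last. Since $1\le m\le c_0L$, a small $c_0$ makes $L$ as large, and $\Phi/L$ as small, as we need. In particular,

$$\Phi\ge\max\{m,\ln L\},\qquad m\gamma\le L^2,\qquad 2L\le\lambda\le L^2.$$

By (1) and (3), every interval satisfies

$$\|\theta_I-x_I\|\le L/\sqrt{|I|}. \tag{5}$$

Fix a regime $J$ with rate vector $p$. By Hoeffding's inequality, with probability $1-O(n^{-10})$ every coordinate of every $x_I$ is within $3\sqrt{L/|I|}$ of its mean. This implies two properties, which we assume in all deterministic arguments below.

**(G1)** Every interval $I\subseteq[1,n]$ with $|I|\ge L^2$ has $x_I\in[\eta/2,1-\eta/2]^m$.

**(G2)** Every interval $I\subseteq J$ has $\|x_I-p\|\le L/\sqrt{|I|}$.

### 5.1 Heights Inside a Regime

For $I\subseteq J$ define the *deviation* $\mathrm{dev}(I)=|I|\,\mathrm{KL}(x_I\|p)$. By convexity, $\mathrm{dev}(A\cup B)\le \mathrm{dev}(A)+\mathrm{dev}(B)$ for adjacent intervals. In the following tail bound it is essential that the coefficient of $\tau$ is exactly 1.

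**Lemma 2.** *There is a constant $C_1$ such that, for $s\in J$ and $0\le\tau\le2L$, the probability that some $I\subseteq J$ with left endpoint $s$ has $\mathrm{dev}(I)\ge\tau$ is at most $e^{C_1\Phi-\tau}$. The same holds for right endpoints.*

*Proof.* Fix $q$, consider the intervals with $2^q\le|I|<2^{q+1}$, and put $\Delta=\sqrt{m/(L2^q)}$. Suppose that $\mathrm{dev}(I)\ge\tau$. Choose $y$ on the line segment from $p$ to $x_I$ with $|I|\,\mathrm{KL}(y\|p)=\tau$. By (1),

$$\|y-p\|_1\le\sqrt{mL/2^q}=L\Delta.$$

Round each coordinate of $y$ toward $p$ to get $\theta\in p+\Delta\mathbb Z^m$. The vector $(\theta-p)/\Delta$ is integral and has $\ell_1$-norm at most $L$. So there are at most $(4eL/m)^m$ possible $\theta$.

The function

$$\varphi_E(z)=y_E\ln\frac z{p_E}+(1-y_E)\ln\frac{1-z}{1-p_E}$$

is concave, vanishes at $p_E$, and equals $\mathrm{kl}(y_E\|p_E)$ at $y_E$. With (1), this gives $\varphi_E(\theta_E)\ge \mathrm{kl}(y_E\|p_E)-C\Delta|y_E-p_E|$. Replacing $y_E$ by $x_{I,E}$ in $\varphi_E(\theta_E)$ cannot decrease it, because $x_{I,E}-y_E$ and $\theta_E-p_E$ never have opposite signs. Therefore

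$$\mathrm{Ld}_p(I)-\mathrm{Ld}_\theta(I)\ge\tau-C|I|L\Delta^2\ge\tau-2Cm.$$

For fixed $\theta$, the exponential of the left side is a martingale of mean 1 as $I$ grows. Apply Ville's inequality, and sum over $\theta$ and the at most $2L$ values of $q$. □

Without grouping, a height would trivially be at most the sum of the two deviations. With grouping, $A$ and $B$ may prefer incompatible partitions. The next lemma shows that the saving in model cost pays for this.

**Lemma 3.** *There is a constant $c_1\in(0,1]$ such that, if $A,B\subseteq J$ are adjacent and $\xi=\mathrm{dev}(A)+\mathrm{dev}(B)\le c_1\gamma$, then $h(A,B)\le\xi$.*

*Proof.* Write $h=h(A,B)$. Let $\pi_A$ and $\pi_B$ have $\ell$ and $\ell'$ groups, and put $u=p^{\pi_A}$ and $v=p^{\pi_B}$. By (2), for any $I\subseteq J$ and any $\theta$ constant on the groups of a partition $\pi$,

$$\mathrm{Ld}_\theta(I)\ge \mathrm{Ld}_{p^\pi}(I)-\mathrm{dev}(I). \tag{6}$$

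Also, $d(A\cup B)\le\gamma(\ell-1)+\mathrm{Ld}_u(A)+\mathrm{Ld}_u(B)$. If $\ell'=1$, both $\theta_A$ and $\theta_B$ are constant on the groups of $\pi_A$, and (6) gives $h\le\xi$. The case $\ell=1$ is symmetric.

Assume now that $\ell,\ell'\ge2$. Applying (6) to each interval with its own partition gives

$$h-\xi\le \mathrm{Ld}_u(B)-\mathrm{Ld}_v(B)-\gamma(\ell'-1).$$

Let $\omega$ be the common refinement of $\pi_A$ and $\pi_B$. Put $w=p^\omega$, $\alpha=\mathrm{KL}(w\|u)$, $\beta=\mathrm{KL}(w\|v)$ and $D=\|u-v\|$. By (1), $D\le\sqrt\alpha+\sqrt\beta$. By (2), $\mathrm{KL}(p\|u)-\mathrm{KL}(p\|v)=\alpha-\beta$. Thus, with $\operatorname{logit}z=\ln(z/(1-z))$ taken coordinatewise,

$$\mathrm{Ld}_u(B)-\mathrm{Ld}_v(B)=b(\alpha-\beta)+b\langle x_B-p,\ \operatorname{logit}v-\operatorname{logit}u\rangle .$$

The logit is Lipschitz on $[\eta,1-\eta]$, and $\|x_B-p\|\le\sqrt{\xi/b}$. This proves the first of the following bounds, and the second is symmetric:

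$$h-\xi\le b(\alpha-\beta)+CD\sqrt{b\xi}-\gamma\ell'/2, \tag{7}$$

$$h-\xi\le a(\beta-\alpha)+CD\sqrt{a\xi}-\gamma\ell/2. \tag{8}$$

If $\alpha\le\beta/2$, the right side of (7) is at most $-b\beta/2+2C\sqrt{b\beta\xi}-\gamma\le2C^2\xi-\gamma$. This is negative for small $c_1$. The case $\beta\le\alpha/2$ is symmetric.

In the remaining case, $D^2\le6\min\{\alpha,\beta\}$. Since $\omega$ has at most $\ell\ell'$ groups, the optimality of $\pi_A$ gives $a\,\mathrm{KL}(x_A^\omega\|x_A^{\pi_A})\le\gamma\ell\ell'$. The map $y\mapsto y^\omega-y^{\pi_A}$ is an orthogonal projection, so

$$\|w-u\|\le\|x_A^\omega-x_A^{\pi_A}\|+\|x_A-p\|\le2\sqrt{\gamma\ell\ell'/a}.$$

By (1), $\alpha\le C\gamma\ell\ell'/a$. Likewise $\beta\le C\gamma\ell\ell'/b$. Hence $D(\sqrt a+\sqrt b)\le C\sqrt{\gamma\ell\ell'}$. Add $a$ times (7) to $b$ times (8), and use $a\ell'+b\ell\ge2\sqrt{ab\ell\ell'}$:

$$(a+b)(h-\xi)\le\sqrt{ab\ell\ell'}\,\big(C\sqrt{\xi\gamma}-\gamma\big).$$

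The right side is negative for small $c_1$. □

When one interval is much longer than the other, only the deviation of the shorter one matters. Call an interval $A\subseteq[1,n]$ *steady* if $a\ge L^{14}$ and $\|x_A-p\|\le L^{-6}$. By (G2), every subinterval of $J$ of length at least $L^{14}$ is steady.

**Lemma 4.** *Let $B\subseteq J$ be adjacent to $A$. Suppose that either $A\subseteq J$ and $a\ge\rho b$, or $A$ is steady and $b\le L^6$. Then $h(A,B)\le \mathrm{dev}(B)+1$.*

*Proof.* In both cases (5), together with (G2) or steadiness, gives $\|\theta_A-p\|\le2L^{-3}/\sqrt b$. By (4),

$$h(A,B)\le b\,\mathrm{KL}(x_B\|\theta_A)=\mathrm{dev}(B)+b\,\mathrm{KL}(p\|\theta_A)+b\langle x_B-p,\ \operatorname{logit}p-\operatorname{logit}\theta_A\rangle.$$

By (1) and (G2), the last two terms are $O(L^{-2})$. □

### 5.2 Barriers

Put $\sigma=C_2\Phi$, where $C_2\ge1$ is large enough for the proofs of Lemmas 5 and 7. By the choice of $c_0$ we may assume that $2\sigma\le c_1L\le c_1\gamma$.

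A column is empty with probability $e^{-\mu}$, where $\mu=-\sum_E\ln(1-p_E)$ lies between $\eta m$ and $m\ln(1/\eta)$. For an integer $1\le\tau\le\lceil L\rceil$, put $r=\lceil(\tau+2)/\mu\rceil$. Then $c\tau\le rm\le CL$.

A *$\tau$-barrier* is an interval $Z$ of length $r$, together with a *flank* of length $Q=\lceil2L^{14}\rceil$ on each side. All three intervals lie in $J$ and satisfy the following conditions.

**(B1)** No event occurs in $Z$.

**(B2)** The two columns next to $Z$ consist of ones. Every interval $I$ of length at least 2 that lies in a flank and is adjacent to $Z$ has $x_I\in[\eta/2,1-\eta/2]^m$.

**(B3)** Every interval inside a flank has deviation at most $\sigma$.

**Lemma 5.** *There is a constant $C_3\ge1$ such that the following holds with probability $1-O(n^{-10})$. For every integer $1\le\tau\le\lceil L\rceil$, every subinterval of $J$ of length at least*

$$W_\tau=e^{\tau+C_3\Phi}$$

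*contains a $\tau$-barrier, including its flanks.*

*Proof.* Fix a position for $Z$, and read one row of one flank outward from $Z$. Let $s_0$ be an even constant. With probability at least $\eta^{s_0}$, the first $s_0$ entries are $1,0,1,0,\ldots$.

Let $X_t$ count the ones among the next $t$ entries. The probability that $|X_t-p_Et|>\eta t/2+s_0/4$ for some $t$ is at most

$$\sum_{t\ge1}2e^{-\eta^2t/2-\eta s_0/2},$$

which is at most $1/2$ for large $s_0$. If the row starts as above and no such $t$ exists, every prefix of length at least 2 has frequency in $[\eta/2,1-\eta/2]$.

So a flank satisfies (B2) with probability at least $(\eta^{s_0}/2)^m$. By Lemma 2, it violates (B3) with probability at most $Qe^{C_1\Phi-\sigma}$, which is at most half as much when $C_2$ is large. Condition (B1) has probability $e^{-r\mu}\ge e^{-\tau-2-\mu}$. A given position is therefore a barrier with probability at least $e^{-\tau-C\Phi}$.

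A barrier occupies at most $5L^{14}$ timestamps. For large $C_3$, an interval of length at least $W_\tau$ contains $20Le^{\tau+C\Phi}$ disjoint positions. They all fail with probability at most $n^{-20}$. Sum over the intervals and over $\tau$. □

The next lemma is deterministic. At any point in the run, the *left invader* is the segment containing the timestamp just before $J$, if there is one. The *right invader* is defined symmetrically. Every other segment that meets $J$ lies inside $J$.

**Lemma 6.** *There is a constant $c_2\in(0,1]$ with the following property. Let $Z$ be a $\tau$-barrier. Consider the first step, if any, that joins a timestamp of $Z$ to a timestamp outside $Z$.*

*(a) This step has height at least $c_2\tau$.*

*(b) Suppose that $\tau\ge\tau_0:=\lceil3\sigma/c_2\rceil$, and that just before the step each invader is either steady or disjoint from $Z$ and its flanks. Then the step has height at least $\tau+1$.*

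*Proof.* The step merges a segment $Z'\subseteq Z$ with a segment $A$ that contains a column of ones. Since $d(Z')=0$, the lower bound in (4) shows that its height is positive. Two adjacent segments inside $Z$ have height zero and would have been preferred. Hence $Z'=Z$. By symmetry, assume that $A$ lies to the left of $Z$, and put $U=A\cup Z$.

Let $y=x_A^{\pi_U}$, so that $\theta_U=ay/(a+r)$. Trying $y$ in the definition of $d(A)$ gives

$$h(A,Z)\ge(a+r)H\Big(\frac{ay}{a+r}\Big)-aH(y)\ge a\sum_Ey_E\ln\Big(1+\frac ra\Big).$$

For the second inequality, note that a row with $j$ ones and $z$ zeros has total entropy $j\ln(1+z/j)+z\ln(1+j/z)$. For real $j,z\ge0$, the second term is nondecreasing in $z$.

By (B2) or (G1), $\sum_Ey_E=\sum_Ex_{A,E}\ge\eta m/2$. Thus

$$h(A,Z)\ge\frac{\eta m}2\,a\ln\Big(1+\frac ra\Big). \tag{9}$$

(a) We claim that $a\ge cr$. This is clear if $a\ge L^6$. Otherwise $A$ has a left neighbor $A'$ that meets the flank, and the greedy rule gives

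$$h(A,Z)\le h(A',A). \tag{10}$$

Put $V=A'\cup A$. By (B2) or (G1), $x_V\in[\eta/2,1-\eta/2]^m$. Each coordinate of $x_{A'}-x_V$ is at most $a/(a+a')$ in absolute value. Apply (4) with $\theta=x_V^{\pi_{A'}}$, and then (2) and (1):

$$h(A',A)\le a'\,\mathrm{KL}(x_{A'}\|x_V)+am\ln(2/\eta)\le Cam.$$

With (9) and (10), this gives $\ln(1+r/a)\le C$ and proves the claim. The right side of (9) increases with $a$, so $h(A,Z)\ge cmr\ge c_2\tau$.

(b) Suppose first that $a<L^6$. If $A'$ lies inside the flank, Lemma 3 and (B3) give $h(A',A)\le2\sigma$. Otherwise $a'\ge Q-L^6\ge L^{14}$. Then $A'$ is steady, by (G2) if it lies in $J$ and by hypothesis if it is an invader. Lemma 4 gives $h(A',A)\le\sigma+1\le2\sigma$. Both cases contradict (10), since $h(A,Z)\ge3\sigma$ by (a).

So $a\ge L^6$. By (G2) or steadiness, $\|x_A-p\|\le L^{-2}$. Also $\|x_U-x_A\|\le r\sqrt m/a\le L^{-2}$. With (5) we obtain $\|\theta_U-p\|\le3L^{-2}$. Finally, (4) gives

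$$h(A,Z)\ge-r\sum_E\ln(1-\theta_{U,E})\ge r\mu-Cr\sqrt m\,L^{-2}\ge\tau+1.\qquad\square$$

### 5.3 Chains

A *$\tau$-chain* is a sequence of consecutive intervals in $J$ in which every adjacent pair has height at least $\tau$. We show that few members of a $\tau$-chain fit into length $W_\tau$.

**Lemma 7.** *The following hold with probability $1-O(n^{-10})$.*

*(a) Every $\sigma$-chain with $2\lceil L\rceil$ members has two adjacent members whose lengths differ by a factor of at least $\rho$.*

*(b) For every integer $\sigma\le\tau\le\lceil L\rceil$, every $\tau$-chain of total length at most $W_\tau$ has $e^{O(\Phi)}$ members.*

*Proof.* (a) Put $j=\lceil L\rceil$, and let $A_1,\ldots,A_{2j}$ be a counterexample. Define $q_i$ by $2^{q_i}\le|A_i|<2^{q_i+1}$, and choose a multiple $s_i$ of $2^{q_i}$ in $A_i$. Then

$$0<s_{i+1}-s_i<(\rho+1)2^{q_{i+1}+1}.$$

Given $s_i$, there are at most $2L$ choices of $q_{i+1}$ and then at most $2\rho+2$ choices of $s_{i+1}$. So at most $n(5L\rho)^{2j}$ sequences $(s_i)$ are possible.

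By Lemma 3, one of $A_{2i-1},A_{2i}$ has deviation at least $\sigma/2$. Hence the $j$ events "some subinterval of $J$ containing $s_{2i-1}$ or $s_{2i}$ has deviation at least $\sigma/2$" occur disjointly. If such an interval is cut at the named point, one of the two parts has deviation at least $\sigma/4$. By Lemma 2, each event has probability at most $4e^{C_1\Phi-\sigma/4}$. By Reimer's inequality, a counterexample exists with probability at most

$$n\big(100L^2\rho^2e^{C_1\Phi-\sigma/4}\big)^j.$$

This is at most $n^{-10}$ for large $C_2$.

(b) Put $N=\lceil20Le^{(C_1+C_3)\Phi+3}\rceil$, and fix a subinterval of $J$ of length at most $W_\tau$. Consider the event that it contains $N$ disjoint intervals of deviation at least $\tau-1$. Choosing their left endpoints and applying Lemma 2 and Reimer's inequality bounds its probability by

$$\big(eW_\tau e^{C_1\Phi-\tau+1}/N\big)^N\le e^{-N}\le n^{-20}.$$

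We may therefore assume that this happens for no subinterval and no $\tau$.

Cut a $\tau$-chain into blocks of $2j$ members. By (a) and Lemma 4, each full block has a member of deviation at least $\tau-1$. So there are fewer than $N$ full blocks, and at most $2jN$ members. □

### 5.4 Putting the Bounds Together

*Proof of Proposition 1.* Assume (G1), (G2) and the conclusions of Lemmas 5 and 7. Put $\tau_1=\lceil\tau_0/c_2\rceil=O(\Phi)$. By the choice of $c_0$, we have $\sigma\le\tau_0\le\tau_1\le L$.

Each piece either is a segment of the output or is absorbed by an invader. Pieces of the first kind form an $\lceil L\rceil$-chain, because all final heights are at least $\lambda$. As $W_{\lceil L\rceil}>n$, Lemma 7(b) bounds their number. By symmetry, it remains to count the pieces absorbed by the left invader $G$.

*Stages.* The *level* of a step is the largest height of any step up to and including it. A step is *initial* if its level is below $\tau_0$. Otherwise its *stage* is the integer part of its level, capped at $\lceil L\rceil$.

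By Lemma 6(a), no initial step joins a $\tau_1$-barrier to its surroundings. By Lemma 5, $G$ then covers fewer than $W_{\tau_1}=e^{O(\Phi)}$ timestamps of $J$ during the initial steps. This bounds the number of pieces absorbed in those steps.

The first step of stage $\tau$ has height at least $\tau$, and no pair is lower. So in the segmentation $\mathcal P_\tau$ just before that step, all adjacent pairs have height at least $\tau$.

*Epochs.* The mean of $G$ can drift as $G$ grows, including through merges outside $J$. To control this, set aside the steps that change

$$\big\lfloor\ln|G|/\ln(1+L^{-7})\big\rfloor.$$

There are at most $2L^8$ such steps, and each absorbs at most one piece. Divide the other non-initial steps into maximal runs of consecutive steps of equal stage, called *epochs*. There are $O(L^8)$ epochs. Within an epoch $|G|$ grows by a factor of at most $1+L^{-7}$, so $x_G$ moves by at most $\sqrt m\,L^{-7}$.

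Fix an epoch of stage $\tau$. The pieces that $G$ absorbs during it form an interval $X\subseteq J$. Each piece is a union of segments of $\mathcal P_\tau$, and together these segments form a $\tau$-chain. It suffices to show that this chain has $e^{O(\Phi)}$ members.

*Case 1: every piece in $X$ is shorter than $\rho$.* Then so is every member of the chain. By Lemma 7(a), there are fewer than $2\lceil L\rceil$ members.

*Case 2: some piece $B$ in $X$ has $b\ge\rho$.* Let $U$ be the invader just after it absorbs $B$. That step has height below $\lambda$, so (3) and (4) give

$$b\,\mathrm{KL}(x_B\|\theta_U)\le\lambda+m\gamma\le2L^2.$$

By (1), (5) and (G2), $\|x_U-p\|\le3L^{-7}$. Hence $G$ is steady throughout the epoch.

We claim that $|X|<W_\tau$. This is trivial if $\tau=\lceil L\rceil$. Otherwise all steps up to the end of the epoch have height below $\tau+1$. If $|X|\ge W_\tau$, then $X$ contains a $\tau$-barrier $Z$ with its flanks. The first step that joins $Z$ to its surroundings comes no later than the absorption of the last piece of $X$. Until that absorption, the right invader is disjoint from $X$. The left invader is disjoint from $X$ before the epoch and steady during it. By Lemma 6(b), the step has height at least $\tau+1$, a contradiction.

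So $|X|<W_\tau$, and Lemma 7(b) applies. Since $L^8=e^{O(\Phi)}$, summing over the epochs completes the proof. □

*Proof of Theorem 1.* With probability at least $1-1/n$, the conclusions of Lemma 1 hold and those of Proposition 1 hold for all $k\le n$ regimes. The pieces then partition $[1,n]$ into $ke^{O(\Phi)}$ nodes. The output $M$ is assembled from these nodes by merges, each of which lowers the description length. In particular, $M$ has at most $ke^{O(\Phi)}$ segments.

A piece $B$ in a regime with rates $p$ costs at most $\lambda+m\gamma+\mathrm{Ld}_p(B)$. Therefore

$$\mathrm{Tl}(M)\le-\ln P(\mathbf S)+2L^2ke^{O(\Phi)},\qquad \mathrm{mc}(M)\le2L^2ke^{O(\Phi)}. \tag{11}$$

Lemma 1 now gives both remaining bounds, because $e^{C\Phi}=\Gamma$. □

## 6. MANY EVENT TYPES

We now prove Theorem 2. Call an interval *short* if its length is below 50, and *long* otherwise.

### 6.1 Heights Concentrate

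**Lemma 8.** *For suitable $C_0$ and $\delta$, under the assumptions of Theorem 2, the following hold for all adjacent $A,B$ with probability at least $1-1/n$.*

*(a) If $(a,b)$ is $(1,2)$, $(2,1)$ or $(2,2)$, then $h(A,B)\ge0.73m$.*

*(b) If $A$ is long and $B$ is short, then $h(A,B)\le0.72m$.*

*(c) If both are short, then $h(A,B)\le m$.*

*Proof.* Call a type *regular* if its rates stay in $[0.495,0.505]$. For each pair, the estimates below fail with probability $O(e^{-cm})$, for an absolute constant $c>0$. There are $O(n^3)$ pairs, so a large $C_0$ permits a union bound. It also makes $\gamma/m$ as small as we wish.

*Pairs with $a,b\le10^5$.* Put $U=A\cup B$ and write

$$(a+b)H(x_U)-aH(x_A)-bH(x_B)=\sum_EY_E,$$

where $Y_E$ is the contribution of type $E$. The $Y_E$ are independent and lie in $[0,(a+b)\ln2]$. By (3), their sum differs from $h(A,B)$ by at most $\gamma(a+b)$. By Hoeffding's inequality, for small $\delta$, the ratio $h(A,B)/m$ is within $0.003$ of the average of $\mathbb EY_E$ over the regular types.

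Fix a regular type. Code its entries as signs $\pm1$, whose means are at most $\zeta=0.01$ in absolute value. Let $z_I$ be the average sign on $I$.

For fair signs, direct enumeration gives

$$\mathbb EY_E=\tfrac94\ln3-\tfrac52\ln2>0.739\quad\text{for lengths }(2,1),$$

$$\mathbb EY_E=\tfrac72\ln2-\tfrac32\ln3>0.778\quad\text{for lengths }(2,2).$$

The variable $Y_E$ is nonnegative and unchanged when all signs are flipped. In the total probability of a sign pattern and its flip, the terms of odd degree in the means cancel. That probability is thus at least $1-6\zeta^2-\zeta^4$ times its fair value. Hence $\mathbb EY_E\ge0.738$, which proves (a).

For the upper bounds, let

$$f(z)=\mathrm{kl}\big(\tfrac{1+z}2\,\big\|\,\tfrac12\big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.$$

The coefficients sum to $\ln2$. So $z^2/2\le f(z)\le z^2/2+\kappa z^4$, where $\kappa=\ln2-1/2<0.1932$. It follows that

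$$Y_E=af(z_A)+bf(z_B)-(a+b)f(z_U)\le\frac{ab\,(z_A-z_B)^2}{2(a+b)}+\kappa\,(az_A^4+bz_B^4).$$

Let $B$ be short. The first term on the right has mean at most $1/2+2b\zeta^2\le0.51$. Moreover,

$$\mathbb E\,bz_B^4\le\mathbb E\,bz_B^2\le1+b\zeta^2\le1.005.$$

If $A$ is also short, we obtain $\mathbb EY_E<0.9$, which proves (c). If $50\le a\le10^5$, expanding the fourth power gives

$$\mathbb E\,az_A^4\le3/a+6\zeta^2+a\zeta^4\le0.062.$$

Then $\mathbb EY_E<0.717$, which proves (b) in this range.

*Pairs with $a>10^5$ and $b<50$.* Let $\theta$ be $\theta_A$ with each coordinate clipped to $[0.05,0.95]$. We bound the two terms on the right of (4).

Define $\psi(y)=\min\{\mathrm{kl}(y\|z):0.05\le z\le0.95\}$. This function is convex, is at most 1, and vanishes on $[0.05,0.95]$. Hence

$$a\,\mathrm{KL}(\theta_A\|\theta)=a\sum_E\psi(\theta_{A,E})\le a\sum_E\psi(x_{A,E}).$$

All rates lie in $[0.1,0.9]$, so $\psi(x_{A,E})\neq0$ with probability at most $2e^{-a/200}$. Consequently,

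$$\mathbb E\,e^{a\psi(x_{A,E})/400}\le1+2e^{-a/400}\le1+2e^{-250}.$$

By independence and Markov's inequality, the first term of (4) is at most $0.001m$, except with probability $e^{-cm}$.

For the second term, put $w_E=2\theta_E-1$. Averaging within groups and clipping do not increase the sum of squares, so $\sum_Ew_E^2\le\sum_E(2x_{A,E}-1)^2$. A regular type contributes at most $\zeta^2+1/a\le1.1\cdot10^{-4}$ to the mean of the last sum. By Hoeffding's inequality, for small $\delta$ we may assume that

$$\sum_Ew_E^2\le1.3\cdot10^{-4}\,m.$$

Condition on the data in $A$. Since $-\ln(1+y)\le-y+2y^2$ for $|y|\le0.9$, each type satisfies

$$b\,\mathrm{kl}(x_{B,E}\|\theta_E)\le b\big(z_B^2\ln2-w_Ez_B+2w_E^2\big).$$

For a regular type, the conditional mean of the right side is at most

$$1.005\ln2+50\big(\zeta|w_E|+2w_E^2\big)\le0.6992+125w_E^2.$$

These bounds sum to less than $0.716m$. The terms $b\,\mathrm{kl}(x_{B,E}\|\theta_E)$ are conditionally independent and lie in $[0,150]$. For small $\delta$, Hoeffding's inequality gives $b\,\mathrm{KL}(x_B\|\theta)\le0.719m$. Adding the two terms proves (b). □

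### 6.2 One Segment Absorbs the Timeline

*Proof of Theorem 2.* Assume the conclusions of Lemma 8. For large $C_0$ we have $\lambda>m$. By (c), `Greedy` cannot stop while it has two or more segments, all of them short. So either it ends with one segment, or it creates a long segment.

In the latter case, consider the first step that creates a segment of length at least 3. By (a), its height is at least $0.73m$. As this height is minimal, every adjacent pair has height at least $0.73m$ at that moment. After this step, and after every later one, the following invariant holds:

*Every adjacent pair that does not involve the newest segment has height at least $0.73m$.*

Indeed, a step that extends the newest segment leaves the other pairs unchanged. Any other step has height at least $0.73m$ by the invariant, so all pairs have at least that height just before it.

When the first long segment appears, it is the newest segment and all others are short. By (b), its height with each neighbor is at most $0.72m$. This is below $\lambda$ and below the height of every other pair, so the next step extends it. It is then again the newest segment and the only long one. The argument repeats until no other segment remains. □

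## 7. EXTENSIONS TO DRIFTING RATES AND SUMMARIES WITHOUT GROUPS

### 7.1 Drifting Rates

The regimes need not be exactly stationary.

**Proposition 2.** *Theorem 1 remains true, with other constants, under the following weaker assumption on the source. All rates lie in $[\eta,1-\eta]$, and $[1,n]$ splits into $k$ intervals $J$, each with a vector $p\in[\eta,1-\eta]^m$ such that $\sum_{t\in J}\|p_t-p\|^2\le1$.*

*Proof.* Property (G1) does not use stationarity. The other random conditions in the proof of Proposition 1 depend only on the data in $J$. Under the stationary source with rates $p$, they fail with probability $O(n^{-10})$.

Let $R$ be the likelihood ratio on $J$ of the actual source to this stationary one. Under the stationary source,

$$\mathbb ER^2=\prod_{t\in J}\prod_E\Big(1+\frac{(p_{t,E}-p_E)^2}{p_E(1-p_E)}\Big)\le e^{1/(\eta(1-\eta))}.$$

By the Cauchy–Schwarz inequality, the conditions fail with probability $O(n^{-5})$ under the actual source. The displayed quantity is also the mean of $R$ under the actual source. So $\ln R\le3L$ except with probability $O(n^{-3})$. A union bound over the $k$ intervals gives (11) with an additional term $3kL$, and the proof ends as before. □

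### 7.2 Summaries Without Groups

Neither side of the threshold is caused by the way groups are encoded. Ordinary bottom-up likelihood segmentation uses $d(I)=|I|H(x_I)$ and a penalty $\lambda$ chosen by the user.

**Proposition 3.** *For this algorithm, Proposition 1 holds whenever $2\ln n\le\lambda\le\ln^2n$, and Theorem 2 holds whenever $\lambda>m$.*

*Proof.* Take $\theta_I=x_I$, and let $\pi_I$ consist of singletons. Then (3) and (4) remain valid. Lemma 3 is immediate, since $d(I)=\mathrm{Ld}_p(I)-\mathrm{dev}(I)$. The other arguments are unchanged, and they use only the stated bounds on $\lambda$. □

## 8. CONCLUSIONS

For independent events with piecewise constant rates bounded away from 0 and 1, greedy summarization is nearly optimal as long as $m=o(\ln n)$. This range cannot be extended beyond a constant multiple of $\ln n$, where the algorithm can miss a change that divides the timeline in half. The failure is caused by the order of the merges, since the true segmentation has a much shorter description. With many event types, this is a reason to prefer merging schemes that keep the tree balanced.

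Several questions remain open. We locate the threshold only up to a constant factor, and we have not optimized the constants or the exponent in $\Gamma$. Theorem 2 concerns sources in which most rates are near $1/2$. It makes no claim about sources in which most types change substantially, such as the synthetic data of [Kiernan and Terzi 2009]. Finally, our results do not cover sparse logs whose rates tend to zero, or the variant that also chooses the groups greedily.
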